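\documentclass[11pt,reqno]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{prb}{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cube}{\{\pm1\}^V}
\renewcommand{\phi}{\varphi}

\title{Cut sparsifiers beyond the Ramanujan bound for all graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let \(\alpha>4/\pi\), and let \(\e>0\) be small enough in terms of \(\alpha\) alone. We prove that every graph with \(n\) vertices and non-negative edge weights has a reweighted subgraph with at most
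\[
\alpha\,\frac{n}{\e^2}
\]
edges that preserves the weight of every cut up to a factor \(1\pm\e\). Thus, for large \(d\), average degree \(d\) suffices for the error \(1.6/\sqrt d\). This is below the Ramanujan bound \(2/\sqrt d\), which spectral sparsifiers cannot beat asymptotically in general, and it answers a question of Chen, Shi, and Trevisan, who obtained this error for the complete graph. We also show that \(4/\pi\) cannot be replaced by a number smaller than \(8/\pi^2\). The proof establishes existence only. Its main tool is a principle that converts an additive error in all cuts into a relative one.
\end{abstract}

\maketitle

\section{Introduction}

A long sum of positive semidefinite matrices can be replaced by a short one with almost the same quadratic form. The best known instance is the Laplacian of a graph, which has one rank-one summand for each edge. One wants to know how many summands are needed for a given accuracy, and how this number depends on the vectors on which the form is tested.

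Let \(G=(V,E,w)\) be an undirected graph with \(n\) vertices and weights \(w\in\R_+^E\). For \(x\in\R^E\) and \(\phi\in\R^V\), put
\[
Q_x(\phi):=\sum_{e=ab\in E}x_e(\phi_a-\phi_b)^2 .
\]
We look for \(\widetilde w\in\R_+^E\) with few non-zero entries, which we call its edges, such that
\begin{equation}\label{eq:sparsifier}
|Q_{\widetilde w}(\phi)-Q_w(\phi)|\le\e\,Q_w(\phi).
\end{equation}
If \eqref{eq:sparsifier} holds for all \(\phi\in\R^V\), then \(\widetilde w\) is an \emph{\(\e\)-spectral sparsifier}. If it holds for all \(\phi\in\cube\), then \(\widetilde w\) is an \emph{\(\e\)-cut sparsifier}. In the latter case \(Q_w(\phi)\) is four times the weight of the cut defined by \(\phi\).

Bencz\'ur and Karger \cite{BK} introduced cut sparsifiers and obtained \(O(\e^{-2}n\ln n)\) edges by random sampling. Spielman and Srivastava \cite{SS} proved the same bound in the spectral case, building on Rudelson's sampling theorem \cite{Rud}. Ivanov \cite{Iva} recently gave a greedy deterministic counterpart of Rudelson's theorem, with equal weights and a bound for every prefix of the chosen sequence. The logarithm present in all these results was removed, for the weighted problem, by Batson, Spielman, and Srivastava \cite{BSS}. Their spectral sparsifiers have at most \((4+o(1))n/\e^2\) edges; see \cite{SHS} for summands of any rank. The order \(n/\e^2\) is optimal even for cuts \cite{ACK}, so what remains is the leading constant.

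The benchmark is a \(d\)-regular Ramanujan graph, which approximates the complete graph spectrally with error about \(2/\sqrt d\). This corresponds to \(2n/\e^2\) edges. No theorem on spectral sparsifiers of all graphs can have a constant below \(2\), by results of Srivastava and Trevisan \cite{ST} and of Chen, Shi, and Trevisan \cite[Theorem 5]{CST}. On the other hand, it was shown in \cite{CST}, by methods from the theory of spin glasses, that a random \(d\)-regular graph approximates the \emph{cuts} of the complete graph with error at most \((2\sqrt{2/\pi}+o(1))/\sqrt d\), where \(2\sqrt{2/\pi}=1.595\ldots\). In \cite[Section 1.4]{CST} the authors raised the problem of whether every graph has a cut sparsifier with error below \(1.6/\sqrt d\). They noted that no approach was available even for improving the bound \(2\sqrt2/\sqrt d\) that comes from \cite{BSS}.

We solve this problem.

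\begin{thm}\label{thm:main}
For every \(\alpha>4/\pi\) there is \(\e_0>0\) with the following property. If \(0<\e\le\e_0\), then every graph with \(n\) vertices and non-negative weights has an \(\e\)-cut sparsifier with at most \(\alpha n/\e^2\) edges.
\end{thm}

The threshold \(\e_0\) depends neither on \(n\) nor on the weights. Taking \(\alpha=1.28\) and \(\e=1.6/\sqrt d\) gives the following.

\begin{cor}\label{cor:degree}
There is an absolute constant \(d_0\) such that, for \(d\ge d_0\), every graph with non-negative weights has a \((1.6/\sqrt d)\)-cut sparsifier of average degree at most \(d\).
\end{cor}

The theorem also has a geometric form. Let \(Z_w\) be the graphical zonotope with support function \(f\mapsto\sum_{ab\in E}w_{ab}|f_a-f_b|\). Integration over the level sets of \(f\) shows that \(\widetilde w\) is an \(\e\)-cut sparsifier exactly when \((1-\e)Z_w\subset Z_{\widetilde w}\subset(1+\e)Z_w\).

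The constant in Theorem~\ref{thm:main} is within a factor \(\pi/2\) of the best possible one.

\begin{prp}\label{prp:lower}
For every \(\alpha<8/\pi^2\) and every sufficiently small \(\e>0\), there are graphs with arbitrarily many vertices \(n\) whose \(\e\)-cut sparsifiers all have more than \(\alpha n/\e^2\) edges.
\end{prp}

The proof of Theorem~\ref{thm:main} has two ingredients. The first is a Gaussian comparison. It shows that independent sampling, with suitable probabilities and a correction of the degrees, gives the desired bound up to a small \emph{additive} error. Such a bound says nothing about small cuts, and some of them are indeed badly distorted. The second ingredient is a deterministic repair principle, which removes the additive error from all cuts at once by restoring a small part of the original graph. It uses only the fact that cuts are closed under symmetric difference.

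Two questions are left open. A random regular graph, viewed as a sparsifier of the complete graph, distorts some bisections by \((2P_*+o(1))/\sqrt d\), where \(P_*\approx0.7632\) is the Parisi constant \cite{DMS}. This corresponds to the constant \(2P_*^2\approx1.165\), while \(4/\pi\approx1.273\).

\begin{prb}
Is \(2P_*^2\) the optimal constant in Theorem~\ref{thm:main}?
\end{prb}

Our repair step solves a linear program of exponential size, and we make no claim about running time. In view of \cite{Iva}, one may ask for more.

\begin{prb}
Can the bound of Theorem~\ref{thm:main} be attained efficiently, or simultaneously by all long prefixes of one sequence of weighted edges?
\end{prb}

Section~\ref{sec:tools} states the two ingredients and explains the origin of \(4/\pi\). In Section~\ref{sec:main} we deduce Theorem~\ref{thm:main}, first for weights in a bounded range and then in general. The two ingredients are proved in Section~\ref{sec:proofs}, and Proposition~\ref{prp:lower} in Section~\ref{sec:lower}. The letter \(C\) denotes absolute constants. Inequalities between functions of \(\phi\) are understood on \(\cube\). Products and inequalities of vectors are coordinatewise.

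\section{The repair principle and the additive estimate}\label{sec:tools}

In the next theorem, \(x\) should be thought of as the change of weights caused by sampling, and \(t_e\) as the fraction of this change that is undone on the edge \(e\).

\begin{thm}[Repair]\label{thm:repair}
Let \(E\) be a finite family of edges on \(V\), parallel edges being allowed. Let \(x\in\R^E\), \(\beta\in\R_+^E\), and \(\tau\ge0\) satisfy
\[
|Q_x|\le Q_\beta+\tau .
\]
Then for every \(\omega\in\R_+^E\) there is \(t\in[0,1]^E\) such that
\[
|Q_{(1-t)x}|\le Q_\beta+Q_\omega
\qquad\text{and}\qquad
\sum_{e\in E}t_e\omega_e\le\tau .
\]
\end{thm}

To state the additive estimate, let \(P\) be a stochastic \(V\times V\) matrix. For \(\phi\in\cube\), define the local mean and the local energy at a vertex \(a\) by
\[
c_a=c_a(\phi):=\sum_bP_{ab}\phi_b,
\qquad
\En_a(\phi):=\sum_bP_{ab}(\phi_a-\phi_b)^2 .
\]
Then
\begin{equation}\label{eq:local}
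\En_a(\phi)=2(1-\phi_ac_a)=(\phi_a-c_a)^2+\sum_bP_{ab}(\phi_b-c_a)^2 .
\end{equation}

\begin{thm}[Additive estimate]\label{thm:additive}
Let \(1\le|V|\le n\), \(0<\delta\le1\), and \(K\ge1\), and assume that all entries of \(P\) are at most \(\delta\). Let \((U,F)\) be a simple graph with \(U\subset V\). Let \(x_e\), \(e\in F\), be independent random variables with mean zero and variances \(\sigma_e^2\), such that
\[
|x_e|\le\delta,\qquad \sum_{e\in F}\sigma_e^2\le n .
\]
For \(a\in U\), let \(\kappa_a\in[1/K,K]\) and \(D_a:=\sum_{e\ni a}x_e\). Put
\begin{align*}
X(\phi)&:=Q_x(\phi)-\sum_{a\in U}D_a\En_a(\phi),\\
B(\phi)&:=\sum_{a\in U}\Big(\kappa_a(\phi_a-c_a)^2+\frac{2}{\pi\kappa_a}\sum_{b:\,ab\in F}\sigma_{ab}^2(\phi_b-c_a)^2\Big).
\end{align*}
Then
\[
\EE\max_{\phi\in\cube}\big(|X(\phi)|-B(\phi)\big)\le CK\delta^{1/9}n .
\]
\end{thm}

\subsection{Motivation for the constant}
This subsection is informal and is not used in the proofs.

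Keep the edge \(e=ab\) with probability \(p_e\) and give it weight \(w_e/p_e\). The change of its weight has variance at most \(w_e^2/p_e\). The term subtracted in the definition of \(X\) is a slight reweighting that approximately restores the degrees. So we want \(B\le\e Q_w\).

The two terms of \(B\) match the two terms on the right of \eqref{eq:local}. Suppose that positive numbers \(y_a\) make the matrix \(P_{ab}=w_{ab}y_a^2/(y_a+y_b)\) stochastic, and set
\[
\kappa_a=\frac{\e}{y_a},
\qquad
p_e=\frac2\pi\cdot\frac{w_e(y_a+y_b)}{\e^2}.
\]
Then \(B\le\e\sum_a\En_a/y_a=\e Q_w\). Since \((y_a+y_b)^2\le2(y_a^2+y_b^2)\), we also have \(\sum_ew_e(y_a+y_b)\le2n\). The expected number of edges is therefore at most \(2/\pi\) times the Ramanujan count \(2n/\e^2\).

The factor \(2/\pi\) is the largest squared correlation between a Gaussian variable and a variable with only two values. It is available because each \(\phi_a\) has only two values. For the complete graph, the resulting bound coincides with the replica-symmetric bound of \cite{CST}.

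Sampling arguments lose a factor \(\ln n\) because they must succeed on every small cut. It is known that this loss disappears if additive errors are allowed \cite{BST}. Theorem~\ref{thm:repair} lets us return to relative errors without changing the leading constant. The part of the graph that it restores is small, so a spectral theorem with an unspecified constant is enough to sparsify that part.

\section{Proof of the main theorem}\label{sec:main}

Let \(L\) be the Laplacian of \(w\), and let
\[
R_e:=(\one_a-\one_b)^{\mathsf T}L^+(\one_a-\one_b)
\]
be the effective resistance of \(e=ab\). Thus \(\sum_ew_eR_e\le n\). We use the stable-rank form of the theorem of \cite{BSS}, due to Cohen, Nelson, and Woodruff \cite[Section 4]{CNW}. It says that if \(\|A\|\le1\), \(\|A\|_{\mathrm{HS}}^2\le k\), \(k\ge1\), and \(0<\e<1/2\), then some diagonal matrix \(S\) with at most \(Ck/\e^2\) non-zero entries satisfies \(\|(SA)^{\mathsf T}SA-A^{\mathsf T}A\|\le\e\). Applied to the matrix with rows \(\sqrt{w'_e}\,(L^+)^{1/2}(\one_a-\one_b)\), it gives the following.

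\begin{prp}\label{prp:CNW}
Let \(0\le w'\le w\), \(k\ge1\), and \(0<\e<1/2\), and assume that \(\sum_ew'_eR_e\le k\). Then there is \(w''\in\R_+^E\) with at most \(Ck/\e^2\) edges such that \(|Q_{w''}-Q_{w'}|\le\e Q_w\).
\end{prp}

Write \(d_a:=\sum_{e\ni a}w_e\). We call \(w\) \emph{\(\e\)-flat} if \(w_{ab}\le\e\min\{d_a,d_b\}\) for every edge \(ab\).

\begin{lem}\label{lem:flat}
For every \(w^0\in\R_+^E\) there is an \(\e\)-flat \(w\) with \(0\le w\le w^0\) that differs from \(w^0\) on at most \(n/\e\) edges.
\end{lem}

\begin{proof}
For \(\eta>0\), maximize \(\sum_ew_e\) subject to \(0\le w\le w^0\) and \(w_e\le\e(d_a+\eta)\) for all \(a\in e\). Here \(d_a\) is the degree with respect to \(w\). Increasing \(w_e\) only relaxes the constraints of the other edges. Hence, if \(w_e<w_e^0\) at the maximum, then \(w_e=\e(d_a+\eta)\) for an endpoint \(a\) of \(e\). At a given vertex, this equality holds for fewer than \(1/\e\) edges. Now let \(\eta\to0\) along a sequence for which the maximizers converge and the set \(\{e:w_e<w_e^0\}\) is constant.
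\end{proof}

\begin{lem}\label{lem:leverage}
Let \(w\) be an \(\e\)-flat weighting of a simple graph with at most \(n\) vertices, all of positive degree. Then for every \(t\in[0,1]^E\),
\[
\sum_et_ew_eR_e\le4\e n+2\sum_{e=ab}t_ew_e\Big(\frac1{d_a}+\frac1{d_b}\Big).
\]
\end{lem}

\begin{proof}
Put \(q_e:=\one_a/\sqrt{d_a}-\one_b/\sqrt{d_b}\) and \(\mathcal L:=\sum_ew_eq_eq_e^{\mathsf T}\), so that \(R_e=q_e^{\mathsf T}\mathcal L^+q_e\). By flatness,
\[
\|\mathcal L-\mathrm{Id}\|_{\mathrm{HS}}^2=\sum_{a,b}\frac{w_{ab}^2}{d_ad_b}\le\e n .
\]
So the spectral projection \(\Pi\) of \(\mathcal L\) onto the eigenvalues below \(1/2\) has rank at most \(4\e n\). It remains to note that \(R_e\le2|q_e|^2+q_e^{\mathsf T}\Pi\mathcal L^+q_e\), and that \(\sum_ew_eq_e^{\mathsf T}\Pi\mathcal L^+q_e\le\operatorname{rank}\Pi\).
\end{proof}

\subsection{Sparsification with weights in a bounded range}

\begin{thm}\label{thm:bounded}
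Let \(0<\gamma\le1/10\) and \(A\ge1\), and let \(\e>0\) be small enough in terms of \(\gamma\) and \(A\). Consider a simple graph with \(n\) vertices and \(m\) edges, in which all weights are at least \(1\) and all weighted degrees are at most \(\e^{-A}\). It has a \((1+10\gamma)\e\)-cut sparsifier with at most
\[
\Big(\frac4\pi+C\gamma\Big)\frac n{\e^2}+\gamma^3m
\]
edges.
\end{thm}

\begin{proof}
In this proof, \(O(\cdot)\) and \(o(\cdot)\) refer to \(\e\to0\) with \(\gamma\) and \(A\) fixed, uniformly in the graph.

Let \(w^0\) be the given weights, and take \(w\) from Lemma~\ref{lem:flat}. The difference \(w^0-w\) has at most \(n/\e\) edges and will be added back unchanged, so it suffices to sparsify \(w\). We may assume that \(w\ne0\). From now on, \(E\) is the support of \(w\), \(V\) is the set of its endpoints, and \(d_a\) and \(R_e\) refer to \(w\). Flatness gives \(n\ge|V|\ge1/\e\).

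\medskip\noindent\textbf{Step 1: the stochastic matrix.}
The continuous map
\[
(y_a)_{a\in V}\longmapsto\bigg(\Big[\sum_bw_{ab}\Big(\frac{y_a}{y_a+y_b}+\gamma\Big)\Big]^{-1}\bigg)_{a\in V}
\]
sends the box
\begin{equation}\label{eq:box}
\frac1{(1+\gamma)d_a}\le y_a\le\frac1{\gamma d_a},\qquad a\in V,
\end{equation}
into itself. Let \(y\) be a fixed point, given by Brouwer's theorem, and put
\[
r_{ab}:=y_a+y_b,
\qquad
P_{ab}:=y_aw_{ab}\Big(\frac{y_a}{r_{ab}}+\gamma\Big).
\]
Then \(P\) is stochastic, and its entries are at most \(\delta:=2\e/\gamma\) by flatness and \eqref{eq:box}. Moreover,
\begin{equation}\label{eq:energy}
\frac{P_{ab}}{y_a}+\frac{P_{ba}}{y_b}=(1+2\gamma)w_{ab},
\qquad\text{and hence}\qquad
\sum_a\frac{\En_a}{y_a}=(1+2\gamma)Q_w .
\end{equation}
We also have
\begin{equation}\label{eq:count}
\sum_ew_er_e\le2\sum_{e=ab}w_e\frac{y_a^2+y_b^2}{r_e}\le2\sum_{a,b}P_{ab}\le2n .
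\end{equation}

\medskip\noindent\textbf{Step 2: scales and sampling.}
An additive estimate is useful only at one scale of weights, so we divide the edges into classes. Let \(M:=\lceil2\gamma^{-3}\rceil\) and \(K:=\gamma^{-3M}\). Given \(i\in\{0,\dots,M-1\}\), put \(\lambda_j:=\gamma^{-3i}K^j\) for \(j\in\mathbb Z\). Call \(a\) a \emph{boundary} vertex if \(y_a\in[\gamma^3\lambda_j,\lambda_j)\) for some \(j\). Each vertex is a boundary vertex for exactly one \(i\). We can therefore fix \(i\) so that at most \(2m/M\le\gamma^3m\) edges meet boundary vertices.

Call \(e\in E\) \emph{active} if \(w_e=w_e^0\) and \(e\) meets no boundary vertex. Let \(E_j\) be the set of active edges with \(\lambda_j\le r_e<\lambda_{j+1}\), and let \(U_j\) be the set of their endpoints. The endpoints of an active edge have degrees in \([1,\e^{-A}]\), so \(\e^A\le r_e\le2/\gamma\). Thus the number \(J\) of non-empty classes is \(O(\ln(1/\e))\). Below, \(j\) runs over these classes.

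Set
\[
p_e:=\min\Big\{1,\frac{2w_er_e}{\pi\e^2}\Big\}
\]
for active edges, and \(p_e:=1\) for the others. Let \(\xi_e\) be independent Bernoulli variables with means \(p_e\), and let \(x_e:=w_e(\xi_e/p_e-1)\). Since \(x_e=0\) when \(p_e=1\), we have in all cases
\begin{equation}\label{eq:variance}
|x_e|\le\frac{\pi\e^2}{2r_e},
\qquad
\sigma_e^2:=\EE x_e^2\le\frac{\pi\e^2w_e}{2r_e}.
\end{equation}
Let \(x^{(j)}\) be the restriction of \(x\) to \(E_j\), and let \(D_{a,j}\) be the sum of its entries at the vertex \(a\).

\medskip\noindent\textbf{Step 3: the additive estimate in each class.}
Every \(a\in U_j\) has \(y_a<\lambda_{j+1}\). If \(y_a\ge\lambda_j\), call \(a\) \emph{internal} for \(j\) and put \(y_{a,j}:=y_a\). Otherwise call it \emph{external} for \(j\) and put \(y_{a,j}:=\gamma^2\lambda_j\).

Apply Theorem~\ref{thm:additive} to the graph \((U_j,E_j)\), the variables \(\lambda_jx_e/(2\e)\), and the numbers
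\[
\kappa_a:=\frac{\lambda_j}{2y_{a,j}}\in\Big[\frac1{2K},2K\Big].
\]
By \eqref{eq:count} and \eqref{eq:variance}, these variables are bounded by \(\e\le\delta\), and their variances sum to at most \(\frac\pi8\sum_ew_er_e\le n\). We multiply the conclusion by \(2\e/\lambda_j\) and use \eqref{eq:variance} again to obtain
\begin{equation}\label{eq:class}
\EE\max_\phi\Big(\Big|Q_{x^{(j)}}-\sum_aD_{a,j}\En_a\Big|-\e\sum_{a\in U_j}B_{a,j}\Big)\le O\Big(\frac{\e^{10/9}n}{\lambda_j}\Big),
\end{equation}
where
\[
B_{a,j}:=\frac{(\phi_a-c_a)^2}{y_{a,j}}+\sum_{b:\,ab\in E_j}w_{ab}\frac{y_{a,j}}{r_{ab}}(\phi_b-c_a)^2 .
\]

Next we bound \(B_{a,j}\) by cut functions. If \(a\) is internal, then \eqref{eq:local} gives
\begin{equation}\label{eq:internal}
B_{a,j}\le\En_a/y_a .
\end{equation}
If \(a\) is external, then \(y_{a,j}/r_{ab}\le\gamma^2\). Since \((\phi_a-c_a)^2\le\En_a\) and \((\phi_b-c_a)^2\le2(\phi_a-\phi_b)^2+2\En_a\), we get
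\begin{equation}\label{eq:external}
B_{a,j}\le\Big(\frac1{\gamma^2\lambda_j}+2\gamma^2\sum_{b:\,ab\in E_j}w_{ab}\Big)\En_a+2\gamma^2\sum_{b:\,ab\in E_j}w_{ab}(\phi_a-\phi_b)^2 .
\end{equation}
Sum the right-hand sides of \eqref{eq:internal} and \eqref{eq:external} over \(a\in U_j\) and multiply by \(\e\). The result has the form \(Q_{\beta^{(j)}}\) with \(\beta^{(j)}\in\R_+^E\).

A vertex \(a\) is internal for at most one class. If it is external for \(j\), then \(y_a<\gamma^3\lambda_j\), because it is not a boundary vertex. Hence the coefficients of \(\En_a\) in \eqref{eq:external} sum over \(j\) to at most \(2\gamma/y_a+2\gamma^2d_a\le4\gamma/y_a\). By \eqref{eq:energy},
\begin{equation}\label{eq:budget}
\sum_jQ_{\beta^{(j)}}\le\big((1+4\gamma)(1+2\gamma)+4\gamma^2\big)\e Q_w\le(1+8\gamma)\e Q_w .
\end{equation}

\medskip\noindent\textbf{Step 4: the degree correction.}
Let \(D'_{a,j}:=D_{a,j}\) if \(|D_{a,j}|\le\sqrt\e/y_a\), and \(D'_{a,j}:=0\) otherwise. Define \(z^{(j)}\in\R^E\) by
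\[
z^{(j)}_{ab}:=-D'_{a,j}P_{ab}-D'_{b,j}P_{ba}.
\]
Then \(Q_{z^{(j)}}=-\sum_aD'_{a,j}\En_a\), and \(|z^{(j)}|\le2\sqrt\e\,w\) by \eqref{eq:energy}. The truncation costs little, since \(\En_a\le4\) and
\[
\EE\sum_a|D_{a,j}-D'_{a,j}|
\le\frac1{\sqrt\e}\sum_ay_a\EE D_{a,j}^2
=\frac1{\sqrt\e}\sum_{e\in E_j}r_e\sigma_e^2
\le\frac{\pi\e^{3/2}n}{\lambda_j}.
\]
Put
\[
\tau_j:=\max_\phi\big(|Q_{x^{(j)}}+Q_{z^{(j)}}|-Q_{\beta^{(j)}}\big).
\]
A constant \(\phi\) shows that \(\tau_j\ge0\). By \eqref{eq:class},
\[
\EE\sum_j\lambda_j\tau_j=O(J\e^{10/9}n)=o(\e^{11/10}n).
\]
By \eqref{eq:count}, the expected number of active edges with \(\xi_e=1\) is at most \(4n/(\pi\e^2)\). Two applications of Markov's inequality now give an outcome, which we fix, such that
\begin{equation}\label{eq:outcome}
\sum_j\lambda_j\tau_j\le\e^{11/10}n,
\qquad
\#\{e\text{ active}:\xi_e=1\}\le(1+\gamma)\frac{4n}{\pi\e^2}.
\end{equation}

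\medskip\noindent\textbf{Step 5: the repair.}
For each \(j\), apply Theorem~\ref{thm:repair} to the disjoint union of \(E_j\), carrying \(x^{(j)}\), and a copy of \(E\), carrying \(z^{(j)}\) and \(\beta^{(j)}\). Take \(\tau=\tau_j\), with \(\omega=\gamma\e w\) on \(E_j\) and \(\omega=0\) on the copy of \(E\). This produces numbers \(t_e\in[0,1]\) for \(e\in E_j\), and it multiplies the entries of \(z^{(j)}\) by factors in \([0,1]\).

Let \(z\) be the sum of the modified vectors \(z^{(j)}\), and put \(t_e:=0\) on inactive edges. Then \(|z|\le\zeta w\), where \(\zeta:=2J\sqrt\e=o(1)\). Summing over \(j\) and using \eqref{eq:budget}, we see that \(h:=(1-t)x+z\) satisfies
\begin{equation}\label{eq:h}
|Q_h|\le(1+9\gamma)\e Q_w .
\end{equation}
Furthermore, by \eqref{eq:outcome},
\begin{equation}\label{eq:t}
\sum_et_ew_er_e\le\sum_jK\lambda_j\frac{\tau_j}{\gamma\e}=o(n).
\end{equation}

Write
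\[
w+(1-\zeta)h=(1-\zeta)(1-t)(w+x)+w^*,
\qquad
w^*:=\zeta w+(1-\zeta)(tw+z).
\]
The first summand is non-negative and is supported on the edges with \(\xi_e=1\). The second satisfies \(0\le w^*\le(t+2\zeta)w\le2w\). Lemma~\ref{lem:leverage}, together with \eqref{eq:box} and \eqref{eq:t}, gives \(\sum_ew_e^*R_e=o(n)\).

Apply Proposition~\ref{prp:CNW} to \(w^*/2\), with \(k=\gamma^3n\ge1\) and accuracy \(\gamma\e/2\). It replaces \(w^*\) by a non-negative vector with at most \(C\gamma n/\e^2\) edges, at the cost of an error \(\gamma\e Q_w\). By \eqref{eq:h}, the result is a \((1+10\gamma)\e\)-cut sparsifier of \(w\). There are at most \(n/\e+\gamma^3m\) inactive edges, so \eqref{eq:outcome} gives the stated size.
\end{proof}

\subsection{Arbitrary weights}

When light edges are sparsified, much heavier edges can be contracted; this idea goes back to \cite{BK}. To keep the parameters independent of \(n\), we contract only pieces that meet a bounded number of light edges.

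\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix \(0<\gamma\le1/10\), and let \(\e\) be small in terms of \(\gamma\). It is enough to find a \((1+C\gamma)\e\)-cut sparsifier with at most \((4/\pi+C\gamma)n/\e^2\) edges. The theorem then follows by rescaling \(\e\) and choosing \(\gamma\) small. By Proposition~\ref{prp:CNW} with \(w'=w\), \(k=n\), and accuracy \(\gamma\e\), we may assume that \(G\) has \(m\le Cn/(\gamma\e)^2\) edges, all of positive weight.

\medskip\noindent\textbf{Step 1: blocks.}
Put \(\Theta:=\e^{-6}\), \(T:=\lfloor\e^{-4}\rfloor\), and \(M:=\lceil\gamma^{-3}\rceil\). Sort the edges by weight into bins \([\Theta^k,\Theta^{k+1})\), \(k\in\mathbb Z\). For some residue of \(k\) modulo \(M\), the corresponding bins contain at most \(\gamma^3m\) edges. We keep these edges unchanged.

These bins divide the other edges into non-empty blocks \(E_1,E_2,\dots\), listed from the heaviest to the lightest. Let \(W_i\) be the largest weight in \(E_i\). Then
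\begin{equation}\label{eq:blocks}
w_e\ge\Theta^{-M}W_i\quad\text{for }e\in E_i,
\qquad
w_e\ge\Theta^{i-l}W_i\quad\text{for }e\in E_l,\ l<i .
\end{equation}

\medskip\noindent\textbf{Step 2: auxiliary graphs.}
Let \(F_i\) be a maximal spanning forest of \((V,\bigcup_{l<i}E_l)\). In each tree of \(F_i\), take a closed walk that traverses every edge twice. List the ends of edges of \(E_i\) that lie in this tree, with multiplicity, in the order in which the walk first visits them. Divide the list into consecutive \emph{groups} of \(T\) ends, the last group being possibly shorter. Let \(\Gamma_i\) be the multigraph whose vertices are the groups and whose edges are those of \(E_i\), with the same weights.

The rank of a graph is the number of its vertices minus the number of its components. Merging all groups that lie in a common tree takes at most \(2|E_i|/T\) identifications, and each lowers the rank by at most one. The rank of the merged graph is the drop in the number of components when \(E_i\) is added to \(F_i\). Therefore
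\begin{equation}\label{eq:rank}
\sum_i\operatorname{rank}\Gamma_i\le n+\frac{2m}T\le(1+\gamma)n .
\end{equation}

In each \(\Gamma_i\), delete the loops, and move the total weight of every class of parallel edges to one of its members. This does not change the cuts of \(\Gamma_i\). Consider a component with \(k\) vertices. If \(k<1/\gamma\), it has at most \((k-1)/\e^2\) edges, and we keep them. Otherwise \(k\le(1+2\gamma)(k-1)\). In this case we divide the weights by \(\Theta^{-M}W_i\) and apply Theorem~\ref{thm:bounded} with \(A=6M+4\). This is allowed by \eqref{eq:blocks}, since the degrees in \(\Gamma_i\) are at most \(TW_i\).

We obtain weights \(\widetilde w\) on the edges of \(G\). Their restriction to \(E_i\) is an \(\e'\)-cut sparsifier of \(\Gamma_i\) vanishing on loops, where \(\e':=(1+10\gamma)\e\le1\). By \eqref{eq:rank} and the bound \(\gamma^3m\le C\gamma n/\e^2\), the vector \(\widetilde w\) has at most \((4/\pi+C\gamma)n/\e^2\) edges.

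\medskip\noindent\textbf{Step 3: the error in \(G\).}
Fix \(\phi\in\cube\). Call a group \emph{mixed} if \(\phi\) is not constant on it, and let \(k_i\) be the number of mixed groups of \(\Gamma_i\). Different groups occupy non-overlapping parts of the walks. So \(k_i\) is at most twice the number of edges of \(F_i\) cut by \(\phi\).

Give each group the sign of its first end. This defines a cut of \(\Gamma_i\), which agrees with the cut of \(G\) on all edges of \(E_i\) that avoid mixed groups. The edges at one group have total \(w\)-weight at most \(TW_i\). Their total \(\widetilde w\)-weight is at most \(2TW_i\), as the cut around this group shows. Hence, writing \(Q^{(i)}\) for the part of \(Q\) that comes from \(E_i\),
\[
|Q^{(i)}_{\widetilde w}(\phi)-Q^{(i)}_w(\phi)|\le\e'Q^{(i)}_w(\phi)+16TW_ik_i .
\]
By \eqref{eq:blocks},
\[
\sum_i16TW_ik_i\le32T\sum_{e\text{ cut by }\phi}w_e\sum_{l\ge1}\Theta^{-l}\le16\e^2Q_w(\phi).
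\]
Thus \(\widetilde w\) is an \((\e'+16\e^2)\)-cut sparsifier of \(G\), as required.
\end{proof}

\section{Proofs of the repair principle and the additive estimate}\label{sec:proofs}

\subsection{Proof of the repair principle}

The argument uses a probabilistic form of a classical fact: if \(\ell\) is an \(\ell_1\)-metric, then so is \(1-e^{-\ell}\); see \cite[Chapter 9]{DL}.

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Minimize \(\sum_et_e\omega_e\) over \(t\in[0,1]^E\), subject to
\[
\pm Q_{(1-t)x}(\phi)\le Q_{\beta+\omega}(\phi)\qquad\text{for all }\phi\in\cube .
\]
The point \(t=1\) is feasible. By linear programming duality, there are multipliers \(\mu^\pm(\phi)\ge0\) for which the optimal value equals the minimum of the Lagrangian over \([0,1]^E\). With \(\ell_{ab}^\pm:=\sum_\phi\mu^\pm(\phi)(\phi_a-\phi_b)^2\), this minimum is
\begin{equation}\label{eq:dual}
\sum_e\Big(\min\{\omega_e,\,x_e(\ell_e^+-\ell_e^-)\}-(\beta_e+\omega_e)(\ell_e^++\ell_e^-)\Big).
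\end{equation}
We show that \eqref{eq:dual} is at most \(\tau\).

Let \(N^\pm_\phi\) be independent Poisson variables with means \(2\mu^\pm(\phi)\), and form the coordinatewise products
\[
\Phi^\pm:=\prod_\phi\phi^{N^\pm_\phi}\in\cube .
\]
The number of factors of \(\Phi^\pm\) that separate the endpoints of \(e=ab\) is Poisson with mean \(\ell_e^\pm/2\). It is odd with probability \(f(\ell_e^\pm)/2\), where \(f(s):=1-\exp(-s)\). Therefore \(\EE(\Phi_a^\pm-\Phi_b^\pm)^2=2f(\ell_e^\pm)\). Apply the hypothesis to \(\Phi^+\) and \(\Phi^-\), take expectations, and use \(f(s)\le s\). This gives
\begin{equation}\label{eq:poisson}
\sum_ex_e\big(f(\ell_e^+)-f(\ell_e^-)\big)\le\sum_e\beta_e(\ell_e^++\ell_e^-)+\tau .
\end{equation}

By the mean value theorem, \(f(\ell_e^+)-f(\ell_e^-)=\theta_e(\ell_e^+-\ell_e^-)\) for some \(\theta_e\in[0,1]\) with \(1-\theta_e\le\ell_e^++\ell_e^-\). The minimum of two numbers does not exceed a convex combination of them, so
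\begin{align*}
\min\{\omega_e,\,x_e(\ell_e^+-\ell_e^-)\}
&\le\theta_ex_e(\ell_e^+-\ell_e^-)+(1-\theta_e)\omega_e\\
&\le x_e\big(f(\ell_e^+)-f(\ell_e^-)\big)+\omega_e(\ell_e^++\ell_e^-).
\end{align*}
Summing over \(e\) and using \eqref{eq:poisson} completes the proof.
\end{proof}

\subsection{Auxiliary estimates}

We use the Sudakov--Fernique inequality for processes that need not be centered; see \cite{Vit,Cha1}.

\begin{prp}\label{prp:SF}
Let \((X_i)\) and \((Y_i)\) be Gaussian vectors with the same finite index set. Assume that \(\EE X_i=\EE Y_i\) and \(\EE(X_i-X_j)^2\le\EE(Y_i-Y_j)^2\) for all \(i,j\). Then \(\EE\max_iX_i\le\EE\max_iY_i\).
\end{prp}

The next lemma restates the classical bound for one-bit quantization of a Gaussian variable.

\begin{lem}\label{lem:twopoint}
Let \(g\) be a standard Gaussian variable, \(u_1<u_2\), \(v\ge0\), and \(\kappa>0\). Then
\[
\EE\max_{u\in\{u_1,u_2\}}\big(2\sqrt v\,gu-\kappa u^2\big)\le\frac{2v}{\pi\kappa}.
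\]
\end{lem}

\begin{proof}
We may assume that \(v>0\). There is \(s\in\R\) such that the maximum is attained at \(u=u_2\) for \(g>s\), and at \(u=u_1\) otherwise. For this random \(u\) and \(p:=\PP(g>s)\),
\[
\EE(gu)=(u_2-u_1)\frac{\exp(-s^2/2)}{\sqrt{2\pi}},
\qquad
\EE u^2\ge(u_2-u_1)^2p(1-p).
\]
The square \([-|s|,|s|]^2\) lies in the centered disc of radius \(\sqrt2|s|\). Comparing their Gaussian measures gives \((1-2p)^2\le1-\exp(-s^2)\), that is, \(\exp(-s^2)\le4p(1-p)\). Hence \((\EE gu)^2\le\frac2\pi\EE u^2\). The expectation in the lemma is therefore at most
\[
2\sqrt{\frac{2v}\pi\,\EE u^2}-\kappa\,\EE u^2\le\frac{2v}{\pi\kappa}.\qedhere
\]
\end{proof}

Local means can be described with far fewer than \(n\) bits. We prove this by sampling, in the spirit of Sapozhenko's container method \cite{Sap}.

\begin{lem}\label{lem:cells}
Let \(|V|\le n\), \(0<\delta\le1\), and \(\eta:=\delta^{1/4}\). Consider at most \(2n\) functionals \(f(\phi)=\sum_bf_b\phi_b\), each with \(0\le f_b\le\delta\) and \(\sum_bf_b\le1\). Then \(\cube\) can be partitioned into at most \((10/\eta^2)^{3\eta n}\) cells such that every functional varies by at most \(2\eta\) on each cell.
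\end{lem}

\begin{proof}
Fix \(\phi\). Let \(S\) contain each vertex independently with probability \(\eta\). The estimate \(\eta^{-1}\sum_{b\in S}f_b\phi_b\) has mean \(f(\phi)\) and variance at most \(\delta/\eta=\eta^3\). Call \(f\) bad if the error of this estimate exceeds \(\eta\). This happens with probability at most \(\eta\). So we can fix \(S\) for which \(|S|\) plus the number of bad functionals is at most \(3\eta n\).

The record of \(\phi\) consists of the pairs \((b,\phi_b)\) for \(b\in S\), and the pairs \((f,\lfloor f(\phi)/\eta\rfloor)\) for bad \(f\). If two vectors have the same record, then the values of each functional on them differ by at most \(2\eta\). A record is a set of at most \(3\eta n\) symbols from a fixed set of at most \(10n/\eta\) symbols. The count follows from the inequality \(\sum_{i\le k}\binom Ni\le(3N/k)^k\), valid for real \(0<k\le N\).
\end{proof}

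\subsection{Proof of the additive estimate}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Since \(P\) is stochastic, we have \(n\ge1/\delta\). By \eqref{eq:local},
\[
X(\phi)=\sum_{e\in F}x_e\psi_e(\phi),
\qquad
\psi_{ab}(\phi):=2(\phi_ac_a+\phi_bc_b-\phi_a\phi_b-1),
\]
and \(|\psi_e|\le8\).

\medskip\noindent\textbf{Step 1: passing to Gaussian variables.}
We use Lindeberg's replacement method, as in \cite{Cha2}. For \(\Lambda>0\), the function
\[
x\longmapsto\frac1\Lambda\ln\sum_\pm\sum_\phi\exp\big(\Lambda(\pm X(\phi)-B(\phi))\big)
\]
differs from \(\max_\phi(|X|-B)\) by at most \(2n/\Lambda\). Its third derivative in any one variable is at most \(C\Lambda^2\) in absolute value.

Replace the \(x_e\), one at a time, by \(\sigma_eg_e\), where the \(g_e\) are independent standard Gaussian variables. The first two moments are unchanged, and both third absolute moments are at most \(C\delta\sigma_e^2\). By Taylor's formula, the expected maximum changes in total by at most \(Cn/\Lambda+C\Lambda^2\delta n\). For \(\Lambda=\delta^{-1/3}\), this is \(C\delta^{1/3}n\). So from now on we assume that \(x_e=\sigma_eg_e\).

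\medskip\noindent\textbf{Step 2: freezing the local means.}
Put \(\sigma_{ab}:=0\) for \(ab\notin F\), and let \(s_a:=\sum_b\sigma_{ab}^2\). Then \(\sum_as_a\le2n\). Apply Lemma~\ref{lem:cells} to the functionals
\[
c_a(\phi)\qquad\text{and}\qquad\frac1{1+s_a}\sum_b\sigma_{ab}^2\phi_b,\qquad a\in U .
\]
Fix a cell \(\mathcal C\), and let \(\bar c_a\in[-1,1]\) be the local means of one of its elements. Let \(\bar\psi_e\) and \(\bar X=\sum_ex_e\bar\psi_e\) be obtained from \(\psi_e\) and \(X\) by replacing each \(c_a\) with \(\bar c_a\). Define
\[
v_a:=\max_{\phi\in\mathcal C}\sum_b\sigma_{ab}^2(\phi_b-\bar c_a)^2,
\qquad
\bar B(\phi):=\sum_{a\in U}\Big(\kappa_a(\phi_a-\bar c_a)^2+\frac{2v_a}{\pi\kappa_a}\Big).
\]

On \(\mathcal C\) we have \(|c_a-\bar c_a|\le2\eta\). Hence \(|X-\bar X|\le4\eta\sum_a|D_a|\) on \(\mathcal C\), and the expectation of this bound is at most \(4\eta\sum_a\sqrt{s_a}\le C\eta n\).

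The sum in the definition of \(v_a\) equals \(s_a(1+\bar c_a^2)-2\bar c_a\sum_b\sigma_{ab}^2\phi_b\), so it varies by at most \(4\eta(1+s_a)\) on \(\mathcal C\). Replacing \(c_a\) with \(\bar c_a\) changes each square \((\pm1-c_a)^2\) by at most \(8\eta\). It follows that \(\bar B\le B+CK\eta n\) on \(\mathcal C\). Thus, for either sign,
\begin{equation}\label{eq:frozen}
\EE\max_{\mathcal C}(\pm X-B)\le\EE\max_{\mathcal C}(\pm\bar X-\bar B)+CK\eta n .
\end{equation}

\medskip\noindent\textbf{Step 3: comparison with independent vertices.}
Let \(\phi,\phi'\in\mathcal C\), and let \(I\subset U\) be the set of vertices of \(U\) on which they differ. Consider an edge \(e=ab\). If \(a,b\notin I\), then \(\bar\psi_e(\phi)=\bar\psi_e(\phi')\). If \(a\in I\) and \(b\notin I\), then
\[
\big(\bar\psi_e(\phi)-\bar\psi_e(\phi')\big)^2=16(\phi_b-\bar c_a)^2 .
\]
If \(a,b\in I\), then
\[
\big(\bar\psi_e(\phi)-\bar\psi_e(\phi')\big)^2=16(\phi_a\bar c_a+\phi_b\bar c_b)^2\le16(1+\bar c_a^2)+16(1+\bar c_b^2).
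\]
The quantity \(8(\phi_b-\bar c_a)^2+8(\phi'_b-\bar c_a)^2\) equals \(16(\phi_b-\bar c_a)^2\) when \(b\notin I\), and \(16(1+\bar c_a^2)\) when \(b\in I\). Therefore
\[
\EE\big(\bar X(\phi)-\bar X(\phi')\big)^2
\le8\sum_{a\in I}\sum_b\sigma_{ab}^2\big((\phi_b-\bar c_a)^2+(\phi'_b-\bar c_a)^2\big)
\le16\sum_{a\in I}v_a .
\]
The right-hand side equals \(\EE(Y(\phi)-Y(\phi'))^2\) for the process
\[
Y(\phi):=\sum_{a\in U}2\sqrt{v_a}\,g'_a(\phi_a-\bar c_a),
\]
where the \(g'_a\) are independent standard Gaussian variables. By Proposition~\ref{prp:SF},
\[
\EE\max_{\mathcal C}(\pm\bar X-\bar B)\le\EE\max_{\mathcal C}(Y-\bar B)\le\EE\max_{\cube}(Y-\bar B).
\]
The last maximum splits into a sum over the vertices, and Lemma~\ref{lem:twopoint} shows that its expectation is at most zero. With \eqref{eq:frozen}, this gives
\[
\EE\max_{\mathcal C}(\pm X-B)\le CK\eta n .
\]

\medskip\noindent\textbf{Step 4: the maximum over the cells.}
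For each cell and each sign, \(\max_{\mathcal C}(\pm X-B)\) is an \(8\sqrt n\)-Lipschitz function of \((g_e)\). By Gaussian concentration, the expected maximum of \(N\) such functions exceeds the largest of their expectations by at most \(8\sqrt{2n\ln N}\). Here \(N\le2(10/\eta^2)^{3\eta n}\) and \(\eta n\ge1\). Hence
\[
\EE\max_\phi(|X|-B)\le CK\eta n+Cn\sqrt{\eta\ln(10/\eta^2)}\le CK\delta^{1/9}n .\qedhere
\]
\end{proof}

\section{Proof of the lower bound}\label{sec:lower}

We take the signs of a Gaussian wave, a known way of finding large and small cuts in graphs of high girth \cite{Lyo}. The wave is weighted like the test vectors of \cite{ST}.

\begin{proof}[Proof of Proposition~\ref{prp:lower}]
All terms \(o(1)\) below are uniform as \(\e\to0\). Let \(D:=\lceil\e^{-3}\rceil\) and \(\ell:=\lfloor\e^{-1/2}\rfloor\). Let \(G\) be a \(D\)-regular graph of girth greater than \(2\ell+2\), with all weights \(w_e=1/D\). Arbitrarily large such graphs exist \cite{ES}.

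Let \(s\) be an \(\e\)-cut sparsifier of \(G\) with \(N\) edges. Its weighted degrees lie in \([1-\e,1+\e]\). Comparing the cuts around \(\{a\}\), \(\{b\}\), and \(\{a,b\}\) gives \(s_{ab}\le2\e+1/D\le3\e\).

For vertices \(a,u\) at distance at most \(\ell\) in \(G\), let \(s(a,u)\) be the product of the weights \(s_e\) along the shortest path between them, with \(s(a,a)=1\). For each \(k\le\ell\), the sum of \(s(a,u)\) over all \(u\) at distance \(k\) from \(a\) lies between \((1-4\e)^k\) and \((1+\e)^k\). So it equals \(1+o(1)\). The same is true if we count only the paths that avoid a given neighbor of \(a\).

With independent standard Gaussian variables \(g_u\), put
\[
Z_a^\pm:=\sum_{u:\,\operatorname{dist}(a,u)\le\ell}(\pm1)^{\operatorname{dist}(a,u)}\sqrt{s(a,u)}\,g_u,
\qquad
\phi_a^\pm:=\operatorname{sign}Z_a^\pm .
\]
The variance of \(Z_a^\pm\) is \((1+o(1))(\ell+1)\) and does not depend on the sign. For an edge \(e=ab\) of \(G\),
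\[
\EE Z_a^+Z_b^+=-\EE Z_a^-Z_b^-=(1+o(1))\,2\ell\sqrt{s_e}.
\]
So the two correlations are \(\pm\rho_e\), where \(\rho_e=(2+o(1))\sqrt{s_e}\), and
\[
\EE(\phi_a^\pm-\phi_b^\pm)^2=2\mp\frac4\pi\arcsin\rho_e .
\]
Applying \eqref{eq:sparsifier} to \(\phi^-\) and \(\phi^+\), we get
\[
\frac8\pi\sum_e\Big(s_e-\frac1D\Big)\arcsin\rho_e
=\EE\big(Q_{s-w}(\phi^-)-Q_{s-w}(\phi^+)\big)
\le4\e\sum_ew_e=2\e n .
\]
By the Cauchy--Schwarz inequality, \(D^{-1}\sum_e\sqrt{s_e}\le n/\sqrt D=o(\e n)\). By convexity,
\[
\sum_es_e^{3/2}\ge\frac{((1-\e)n/2)^{3/2}}{\sqrt N}.
\]
Consequently,
\[
\frac{16}\pi\cdot\frac{(n/2)^{3/2}}{\sqrt N}\le(2+o(1))\e n,
\]
that is, \(N\ge(8/\pi^2-o(1))n/\e^2\).
\end{proof}

\begin{thebibliography}{dCSHS16}

\bibitem[ACK+16]{ACK}
A.~Andoni, J.~Chen, R.~Krauthgamer, B.~Qin, D.~P. Woodruff, and Q.~Zhang, \emph{On sketching quadratic forms}, Proceedings of ITCS, 2016.

\bibitem[BST19]{BST}
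N.~Bansal, O.~Svensson, and L.~Trevisan, \emph{New notions and constructions of sparsification for graphs and hypergraphs}, Proceedings of FOCS, 2019.

\bibitem[BSS12]{BSS}
J.~Batson, D.~A. Spielman, and N.~Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput. \textbf{41} (2012), 1704--1721.

\bibitem[BK96]{BK}
A.~A. Bencz\'ur and D.~R. Karger, \emph{Approximating \(s\)-\(t\) minimum cuts in \(\widetilde O(n^2)\) time}, Proceedings of STOC, 1996.

\bibitem[Cha05]{Cha1}
S.~Chatterjee, \emph{An error bound in the Sudakov--Fernique inequality}, arXiv:math/0510424.

\bibitem[Cha06]{Cha2}
S.~Chatterjee, \emph{A generalization of the Lindeberg principle}, Ann. Probab. \textbf{34} (2006), 2061--2076.

\bibitem[CST22]{CST}
A.~Chen, J.~Shi, and L.~Trevisan, \emph{Cut sparsification of the clique beyond the Ramanujan bound: a separation of cut versus spectral sparsification}, Proceedings of SODA, 2022; arXiv:2008.05648.

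\bibitem[CNW16]{CNW}
M.~B. Cohen, J.~Nelson, and D.~P. Woodruff, \emph{Optimal approximate matrix product in terms of stable rank}, Proceedings of ICALP, 2016; arXiv:1507.02268.

\bibitem[dCSHS16]{SHS}
M.~K. de~Carli~Silva, N.~J.~A. Harvey, and C.~M. Sato, \emph{Sparse sums of positive semidefinite matrices}, ACM Trans. Algorithms \textbf{12} (2016), no.~1.

\bibitem[DMS17]{DMS}
A.~Dembo, A.~Montanari, and S.~Sen, \emph{Extremal cuts of sparse random graphs}, Ann. Probab. \textbf{45} (2017), 1190--1217.

\bibitem[DL97]{DL}
M.~Deza and M.~Laurent, \emph{Geometry of Cuts and Metrics}, Springer, 1997.

\bibitem[ES63]{ES}
P.~Erd\H os and H.~Sachs, \emph{Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl}, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe \textbf{12} (1963), 251--257.

\bibitem[Iva26]{Iva}
G.~Ivanov, \emph{Greedy sparsifications of sums of positive semidefinite matrices}, arXiv:2604.06439.

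\bibitem[Lyo17]{Lyo}
R.~Lyons, \emph{Factors of IID on trees}, Combin. Probab. Comput. \textbf{26} (2017), 285--300.

\bibitem[Rud99]{Rud}
M.~Rudelson, \emph{Random vectors in the isotropic position}, J. Funct. Anal. \textbf{164} (1999), 60--72.

\bibitem[Sap87]{Sap}
A.~A. Sapozhenko, \emph{On the number of connected subsets with given cardinality of the boundary in bipartite graphs}, Metody Diskret. Analiz. \textbf{45} (1987), 42--70.

\bibitem[SS11]{SS}
D.~A. Spielman and N.~Srivastava, \emph{Graph sparsification by effective resistances}, SIAM J. Comput. \textbf{40} (2011), 1913--1926.

\bibitem[ST18]{ST}
N.~Srivastava and L.~Trevisan, \emph{An Alon--Boppana type bound for weighted graphs and lowerbounds for spectral sparsification}, Proceedings of SODA, 2018.

\bibitem[Vit00]{Vit}
R.~A. Vitale, \emph{Some comparisons for Gaussian processes}, Proc. Amer. Math. Soc. \textbf{128} (2000), 3043--3046.

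\end{thebibliography}

\end{document}
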